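# SIMULTANEOUS BANDING OF LARGE COVARIANCE AND PRECISION MATRICES

Claude

*Autonomous unpublished manuscript*

## 1. Banding the Covariance Matrix Together with its Inverse

Zhu et al. [Supplement] use selected bandwidths to build a banded estimate of a covariance matrix $\Sigma$ and a banded estimate of $\Omega=\Sigma^{-1}$. They point out that the second is not the inverse of the first. In this section we ask whether it could be. *Is there a single accurate estimate that is banded and has a banded inverse, and how wide must its band be?*

Such an estimate describes the data both as a moving average and as an autoregression of finite order. The obvious candidates fail. A stationary process with both descriptions is white noise. A block diagonal estimate discards the covariances across each block boundary, so it is inconsistent in the operator norm. We show that the answer is nevertheless yes, and we find the price in bandwidth.

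- If $\Sigma$ and $\Omega$ are within $\delta$ of $K$-banded matrices, they are within $O(\delta)$ of a pair of mutually inverse $(3K-1)$-banded matrices. For every $K$, this is false with $3K-2$.
- If the entries of $\Sigma$ and $\Omega$ decay like $r^{|i-j|}$, bandwidth $b$ gives error at most $r^{b/2+o(b)}$. The exponent $b/2$ is exact for every ARMA process outside an explicit resonant case.
- On the two banded classes of Zhu et al., the bandwidth needed to attain the usual risk $\psi=(K+\log p)/n$ is asymptotic to $K\log(1/\psi)/\log(1/\rho)$, where $\rho$ is an explicit function of the eigenvalue bounds.

Throughout, $\|\cdot\|$ is the operator norm and $0<\varepsilon_0<1$ is fixed. A matrix is $k$-banded if its $(i,j)$ entry vanishes for $|i-j|>k$. Let $\mathcal W(\varepsilon_0)$ be the set of symmetric $p\times p$ matrices with spectrum in $[\varepsilon_0,1/\varepsilon_0]$, and put
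$$
\mathcal U_B(\varepsilon_0,K)=\{\Sigma\in\mathcal W(\varepsilon_0):\Sigma\text{ is }K\text{-banded}\},\qquad
\mathcal U_B^{-1}(\varepsilon_0,K)=\{\Sigma:\Sigma^{-1}\in\mathcal U_B(\varepsilon_0,K)\}.
$$
Zhu et al. define the second class through the Cholesky factor of $\Omega$, which is equivalent.

### 1.1 Doubly Banded Approximation

Let $\mathcal D_b$ be the set of positive definite matrices $\Gamma$ such that $\Gamma$ and $\Gamma^{-1}$ are both $b$-banded. We compare the two distances
$$
e_k(A)=\min\{\|A-G\|:G\text{ is }k\text{-banded}\},\qquad
d_b(\Sigma)=\inf\{\|\Gamma-\Sigma\|:\Gamma\in\mathcal D_b\}.
$$

Demko et al. [1984], Bickel and Lindner [2010] and Gröchenig and Klotz [2010] bounded $e_k(\Omega)$ for banded or nearly banded $\Sigma$. Their approximants need not have banded inverses. Strang [2011] studied banded matrices with banded inverses through their factorization into block diagonal matrices. The set $\mathcal D_b$ is also a double Markovian model in the sense of Boege et al. [2022], who studied the geometry of such models. We know of no earlier sharp bounds on $d_b$, and of no rate-optimal estimator constrained to $\mathcal D_b$.

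#### 1.1.1 Alternating Completion

Cut $\{1,\dots,p\}$ into consecutive blocks $I_1,I_2,\dots$, of length $k$ for odd indices and length $l$ for even indices. The last block may be shorter. Write $\Sigma_{ij}$ for the corresponding submatrices. Define $\Gamma=\mathcal A_{k,l}(\Sigma)$ by
$$
\Gamma_{ij}=\begin{cases}
\Sigma_{ij}, & |i-j|\le 1,\\
\Sigma_{ih}\Sigma_{hh}^{-1}\Sigma_{hj}, & |i-j|=2\text{ and }h=(i+j)/2\text{ is even},\\
0, & \text{otherwise}.
\end{cases}\tag{1.1}
$$
Across an odd block this imposes independence, as banding does. Across an even block it imposes conditional independence, as the completion of Dempster [1972] does. The next theorem shows that alternating the two rules bands both matrices.

**Theorem 1.1.** *Let $\Sigma\in\mathcal W(\varepsilon_0)$, $k,l\ge1$ and $\Gamma=\mathcal A_{k,l}(\Sigma)$. Then $\Gamma$ is $(2k+l-1)$-banded, its inverse is $(k+2l-1)$-banded whenever it exists, and*
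$$
\|\Gamma-\Sigma\|\le 6e_k(\Sigma)+2\varepsilon_0^{-2}e_l(\Omega).\tag{1.2}
$$
*In particular, for every $K\ge 1$ and every $p$,*
$$
d_{3K-1}(\Sigma)\le 6\varepsilon_0^{-4}\{e_K(\Sigma)+e_K(\Omega)\}.\tag{1.3}
$$

No other construction can save even one subdiagonal in (1.3).

**Theorem 1.2.** *Let $K\ge1$ and $p\ge(6K-4)K+1$. There are positive constants $c,C,x_0$, depending on $K$ and $\varepsilon_0$, and matrices $\Sigma_x\in\mathcal U_B(\varepsilon_0,K)$, $0<x<x_0$, such that*
$$
e_K(\Sigma_x^{-1})\le Cx^2\qquad\text{and}\qquad d_{3K-2}(\Sigma_x)\ge cx^{3/2}.
$$
*Hence (1.3) fails with $3K-2$ in place of $3K-1$, even if its constant may depend on $K$ and $p$.*

**Remark 1.1.** The closest analogues of Theorem 1.1 come from quantum spin chains. Osborne [2006] approximated local dynamics by two layers of block operations. Ranard et al. [2026] rounded approximately local automorphisms of range one to exactly local ones of range three, with linear error. These results concern different objects and are upper bounds. The lower bound in Theorem 1.2 comes from a parity obstruction. Along a chain of weak correlations, the second-order terms must be placed alternately in $\Gamma$ and in $\Gamma^{-1}$. We build a chain whose two ends force incompatible choices.

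#### 1.1.2 Geometrically Decaying Matrices

If the entries of $\Sigma=(\sigma_{ij})$ and $\Omega=(\omega_{ij})$ are $O(r^{|i-j|})$, then $e_b(\Sigma)+e_b(\Omega)=O(r^b)$, and (1.3) gives $d_b(\Sigma)=O(r^{b/3})$. A finer completion, applied to the Cholesky factor, improves the exponent.

**Theorem 1.3.** *Suppose that $\Sigma$ is positive definite and $|\sigma_{ij}|+|\omega_{ij}|\le Mr^{|i-j|}$ for all $i,j$, where $0<r<1$. For every $q>\sqrt r$ there is a constant $C=C(M,r,q)$ such that*
$$
d_b(\Sigma)\le Cq^b\qquad\text{for all }b\ge0.
$$

To show that $\sqrt r$ is the right base, consider an ARMA process. Its spectral density is a rational function $f$ with real coefficients, which we assume to be nonconstant, finite and positive on the unit circle. Write $f(z)=\sum_j\sigma_jz^j$ there, and let $T_p(f)=(\sigma_{i-j})_{p\times p}$.

**Theorem 1.4.** *Let $r$ be the largest modulus of a zero or pole of $f$ in $0<|z|<1$. Suppose that the numbers of zeros and of poles on $|z|=r$, counted with multiplicity, are different. Then*
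$$
\lim_{b\to\infty}\Big\{\sup_p d_b\big(T_p(f)\big)\Big\}^{1/b}=\sqrt r .
$$

**Remark 1.2.** The condition holds for every pure moving average and every pure autoregression. It also holds whenever the dominant zero and the dominant pole have different moduli. For all these processes, banding $\Sigma$ and $\Omega$ separately gives error at most $r^{b+o(b)}$, while the best mutually inverse pair has error $r^{b/2+o(b)}$.

**Remark 1.3.** The condition cannot be dropped. Let $g(z)=(1-rz)/(1+rz)$ and $f(z)=g(z)g(1/z)$. For odd $b$, the function $g_b(z)=g(z)\{1+(rz)^b\}$ is a polynomial of degree $b$, and $g_b(z)g_b(-z)=1-(rz)^{2b}$. Let $V$ be the forward shift on $\ell^2(\mathbb Z)$ and $J=\operatorname{diag}((-1)^i)$, so that $JV=-VJ$. Multiplying out shows that
$$
F=g_b(V)+(rV)^bJ\quad\text{has inverse}\quad g_b(-V)-(rV)^bJ .
$$
Thus $FF^\top$ and its inverse are $b$-banded, and $\|FF^\top-f(V)\|=O(r^b)$. The finite sections of $FF^\top$ lie in $\mathcal D_b$, since a stretch of a Gaussian Markov process of order $b$ is Markov of order $b$. So this process pays no price in the exponent. We do not determine the rate for all resonant processes.

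### 1.2 Doubly Banded Estimation

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N(\mu,\Sigma)$ vectors, $n\ge2$, with sample covariance $S_n$. We charge an estimator for both matrices:
$$
\ell(\hat\Sigma,\Sigma)=\|\hat\Sigma-\Sigma\|^2+\|\hat\Sigma^{-1}-\Omega\|^2,\qquad
\mathcal R(b,\mathcal U)=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal U}E\,\ell(\hat\Sigma,\Sigma).
$$
The infimum is over estimators with values in $\mathcal D_b$. The estimators of Bickel and Levina [2008], Cai et al. [2010] and Hu and Negahban [2017] impose a band on only one of the two matrices.

For a symmetric matrix $A$, obtain $[A]$ by moving each eigenvalue to the nearest point of $[\varepsilon_0,1/\varepsilon_0]$. Given any symmetric pilot estimate $A$, define
$$
\Phi_{k,l}(A)=\begin{cases}\mathcal A_{k,l}([A]), & \text{if this matrix lies in }\mathcal W(\varepsilon_0/2),\\ I, & \text{otherwise}.\end{cases}\tag{1.4}
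$$
The upper bounds below come from (1.4). On $\mathcal U_B^{-1}$ we apply it to a pilot estimate of $\Omega$ and invert the result.

#### 1.2.1 Banded Covariance or Precision Matrix

Put
$$
\psi=\frac{K+\log p}{n},\qquad \rho=\frac{1-\varepsilon_0}{1+\varepsilon_0},\qquad b^*=K\,\frac{\log(1/\psi)}{\log(1/\rho)} .
$$
Here $\psi$ is the usual minimax rate for these classes when the estimator is unconstrained. The following theorem identifies $b^*$ as the critical bandwidth.

**Theorem 1.5.** *Let $K\ge1$, and let $\mathcal U$ be either $\mathcal U_B(\varepsilon_0,K)$ or $\mathcal U_B^{-1}(\varepsilon_0,K)$.*

*(i) If $\psi\le1$, then $\mathcal R(b,\mathcal U)\le C(\psi+\rho^{b/K})$ for all $b\ge0$, where $C$ depends only on $\varepsilon_0$.*

*(ii) If $b/K\to\infty$ and $p/b\to\infty$, then $\mathcal R(b,\mathcal U)\ge\rho^{(1+o(1))b/K}$.*

*In particular, suppose that $\psi\to0$ and $p/b^*\to\infty$. Then $\mathcal R(b,\mathcal U)=O(\psi)$ for $b\ge b^*$, while $\mathcal R(b,\mathcal U)/\psi\to\infty$ for $b\le(1-\eta)b^*$ with fixed $0<\eta<1$.*

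**Remark 1.4.** If the two estimates need not be inverse to each other, bandwidth $b^*/2+K$ suffices, by Lemmas 2.3 and 2.6. Part (ii) also shows that a $K$-banded estimate with a $K$-banded inverse cannot attain the rate $\psi$, even when $K$ is known. If $K$ is unknown, it can be replaced by any $\hat K$ with $P(\hat K=K)\to1$, such as the selectors of Zhu et al. under their conditions. The bound in (i) then holds for the loss in probability.

#### 1.2.2 Bandable Covariance Matrix

For $\alpha,M>0$, consider the class of Bickel and Levina [2008],
$$
\mathcal F_\alpha=\Big\{\Sigma\in\mathcal W(\varepsilon_0):\max_i\sum_{j:|i-j|>k}|\sigma_{ij}|\le Mk^{-\alpha}\text{ for all }k\ge1\Big\}.
$$

**Theorem 1.6.** *Let $\log p\le n$ and $k=\lceil n^{1/(2\alpha+1)}\rceil$. There is a constant $C=C(\alpha,M,\varepsilon_0)$ such that*
$$
\mathcal R(3k-1,\mathcal F_\alpha)\le C\Big(n^{-2\alpha/(2\alpha+1)}+\frac{\log p}{n}\Big).
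$$

**Remark 1.5.** For $p\ge k$ this is the minimax rate of Cai et al. [2010], and $3k-1$ has the order of their tapering width. On this class the constraint costs only constant factors, in both risk and bandwidth.

## 2. Proof of main results

We first recall three published facts. The first two are in Böttcher and Silbermann [1999, Chapters 1 and 2], and the third is Corollary 5.35 of Vershynin [2010]. In (F1) and (F2), $a$ is a continuous function without zeros on the unit circle.

**(F1)** The Toeplitz operator with symbol $a$ is Fredholm, and its index is minus the winding number of $a$.

**(F2)** If that winding number is zero, then $T_p(a)$ is invertible for large $p$ and $\limsup_p\|T_p(a)^{-1}\|<\infty$.

**(F3)** With probability at least $1-2e^{-t^2/2}$, the singular values of an $N\times m$ standard Gaussian matrix are within $\sqrt m+t$ of $\sqrt N$.

Six lemmas precede the proofs of the theorems. Auxiliary symbols are local to each proof.

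For $z\ne0$ write $A^{(z)}=(z^{i-j}a_{ij})$. This operation respects products and inverses. It is the exponential weighting of Combes and Thomas [1973], and our first lemma is a standard Bernstein inequality for it.

**Lemma 2.1.** *Let $A$ be a finite matrix or a bounded banded operator on $\ell^2(\mathbb Z)$, and let $h$ be an integer. Suppose that $w\ge1$ and $a_{ij}=0$ for $i-j>h$, or that $0<w\le1$ and $a_{ij}=0$ for $i-j<h$. Then $\|A^{(w)}\|\le w^h\|A\|$.*

*Proof.* The function $z^{-h}A^{(z)}$ is a polynomial in $1/z$ in the first case and in $z$ in the second. For $|z|=1$ its norm is $\|A\|$, because $A^{(z)}$ is then unitarily similar to $A$. Apply the maximum principle. □

**Lemma 2.2.** *If $\Gamma\in\mathcal D_b$, then every principal submatrix of $\Gamma$ on an interval of indices belongs to $\mathcal D_b$.*

*Proof.* Let $G=\Gamma^{-1}$. After the last index is deleted from $\Gamma$, the inverse has entries $g_{ij}-g_{ip}g_{pj}/g_{pp}$. The correction vanishes unless $i,j\ge p-b$, so the inverse stays $b$-banded. The first index is treated in the same way. Now repeat. □

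The next bound is the Chebyshev argument of Demko et al. [1984].

**Lemma 2.3.** *If $A\in\mathcal U_B(\varepsilon_0,K)$, then $e_{mK}(A^{-1})\le2\varepsilon_0^{-1}\rho^{m+1}$ for every $m\ge0$.*

*Proof.* Normalize the Chebyshev polynomial of degree $m+1$ for $[\varepsilon_0,1/\varepsilon_0]$ to equal one at the origin. It then has the form $1-xP(x)$ with $\deg P\le m$, and it is bounded by $2\rho^{m+1}$ on the interval. Hence $\|A^{-1}-P(A)\|\le2\varepsilon_0^{-1}\rho^{m+1}$, and $P(A)$ is $mK$-banded. □

In the following lemma, matrices are partitioned into $s\times s$ *cells* $L_{ij}$, and $i-j$ is the *lag* of a cell. A matrix is *unipotent* if its cells of lag zero are identities and its cells of negative lag vanish.

**Lemma 2.4.** *Let $m\ge2$, and let $L$ be unipotent with all cells of norm at most $M$. There is a unipotent matrix $\tilde L$ such that*

1. *$\tilde L$ and $L$ agree at all lags smaller than $m$;*
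2. *$\tilde L$ and $\tilde L^{-1}$ vanish at all lags larger than $2m$;*
3. *$\|\tilde L\|\le C(m,M)$, uniformly in $s$ and in the size of $L$.*

*Proof.* Step 1. By appending an identity, we may assume that the number of cells in a row is $mJ$ for an integer $J\ge3$. The extra indices can be removed at the end, because taking a leading principal submatrix of a lower triangular matrix commutes with inversion.

The map $L_{ij}\mapsto\lambda^{i-j}L_{ij}$ is a similarity that preserves properties 1 and 2. Taking $\lambda=\min(1,\delta/M)$, we may assume that all cells of positive lag have norm at most $\delta$. Here $\delta=\delta(m)\le1$ will be chosen below. Undoing the similarity multiplies the cells of $\tilde L$ by at most $\lambda^{-2m}$.

Step 2. Group the cells into blocks of $m\times m$ cells. Let $D_j$ be the $j$th diagonal block of $L$, and let $D=\operatorname{diag}(D_j)$. The cell $(x,y)$ of block $(j+1,j)$ has lag $m+x-y$. So property 1 prescribes only the part $U_j$ of that block with $x<y$. Set
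$$
C_j=U_j+\Delta+Y_j,\qquad \Delta=\operatorname{diag}(2^{-1}I_s,\dots,2^{-m}I_s),\qquad 1\le j\le J-1,
$$
where the unknown $Y_j$ is supported on the cells with $x>y$, and $Y_1=0$.

Let $C_{\rm e}$ carry $C_j$ in block $(j+1,j)$ for even $j$ and vanish elsewhere. Define $C_{\rm o}$ in the same way for odd $j$. Put
$$
\tilde L=(D+C_{\rm o})D^{-1}(D+C_{\rm e})=D+C_{\rm e}+C_{\rm o}+C_{\rm o}D^{-1}C_{\rm e}.
$$
This matrix is unipotent and has property 1. Since $C_{\rm e}D^{-1}C_{\rm e}=C_{\rm o}D^{-1}C_{\rm o}=0$,
$$
\tilde L^{-1}=D^{-1}\big(D-C_{\rm e}-C_{\rm o}+C_{\rm e}D^{-1}C_{\rm o}\big)D^{-1}.
$$
Beyond the first block subdiagonal, the only nonzero blocks of the two matrices are in positions $(j+2,j)$. They are
$$
G_j=\begin{cases}C_{j+1}D_{j+1}^{-1}C_j & \text{in }\tilde L,\text{ for even }j,\\
D_{j+2}^{-1}C_{j+1}D_{j+1}^{-1}C_jD_j^{-1} & \text{in }\tilde L^{-1},\text{ for odd }j.\end{cases}
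$$
The cell $(x,y)$ of $G_j$ has lag $2m+x-y$. Thus property 2 holds if the cells of $G_j$ with $x>y$ vanish for $1\le j\le J-2$.

Step 3. Let $|Y|$ be the largest norm of a cell of any $Y_j$. For $|Y|\le1$ we have $G_j=(\Delta+Y_{j+1})(\Delta+Y_j)+O(\delta)$, with a constant depending only on $m$. The required equations therefore read
$$
Y_{j+1}\Delta+\Delta Y_j=Q_j(Y),\qquad 1\le j\le J-2,\tag{2.1}
$$
where $Q_j$ is continuous, is supported on $x>y$, and satisfies $|Q(Y)|\le c_m(\delta+|Y|^2)$.

For a given right side $H_j$ in place of $Q_j(Y)$, the system is solved recursively by
$$
(Y_{j+1})_{xy}=2^y(H_j)_{xy}-2^{y-x}(Y_j)_{xy},\qquad x>y.
$$
Because $2^{y-x}\le1/2$, the solution $Y=\Lambda H$ satisfies $|\Lambda H|\le2^{m+1}|H|$, whatever $J$ is.

Choose $0<\tau\le1$ with $2^{m+2}c_m\tau\le1$, and set $\delta=\tau^2$. Then $Y\mapsto\Lambda Q(Y)$ maps the compact convex set $\{|Y|\le\tau\}$ continuously into itself. Brouwer's theorem gives a solution of (2.1). The resulting $\tilde L$ has three block diagonals with uniformly bounded blocks, which proves property 3. □

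**Lemma 2.5.** *Let $\Sigma^\circ=T_p(f)$, where $f(z)=(1+\rho^2-\rho z^K-\rho z^{-K})/(1-\rho^2)$. Then $\Sigma^\circ\in\mathcal U_B(\varepsilon_0,K)$. Let $k\ge1$ be an integer and $\beta=\lceil b/K\rceil+2$. If $p\ge4k\beta K+1$, then*
$$
d_b(\Sigma^\circ)^2\ge\frac{\varepsilon_0^2}{4}\,(4k\beta+1)^{-3/2}\rho^{\beta(1+1/k)}.
$$

*Proof.* The range of $f$ on the unit circle is $[\varepsilon_0,1/\varepsilon_0]$, which gives the first claim. By Lemma 2.2 we may take the index set to be $\{-2k\beta K,\dots,2k\beta K\}$. Write $\Sigma=\Sigma^\circ$, $\nu=4k\beta+1$ and $w=\rho^{-1/K}$. Let $\Gamma\in\mathcal D_b$ and $\epsilon=\|\Gamma-\Sigma\|$. We may assume $\epsilon\le\varepsilon_0/2$, so that $\|\Gamma^{-1}\|\le2/\varepsilon_0$.

Step 1. Define
$$
U=I-\Gamma^{-1}\Sigma,\qquad R=(\Gamma-\Sigma)\Gamma^{-1}(\Gamma-\Sigma)=\Gamma-2\Sigma+\Sigma\Gamma^{-1}\Sigma .
$$
The first expression for $R$ shows that it is quadratically small. The second shows that it is $\beta K$-banded. The matrix $U$ is also $\beta K$-banded, and $\|U\|\le1$. By Lemma 2.1,
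$$
\|U^{(w)}\|\le\rho^{-\beta},\qquad \|R^{(w)}\|\le2\varepsilon_0^{-1}\epsilon^2\rho^{-\beta}.
$$

The matrix $\Sigma$ splits over the residue classes modulo $K$ into tridiagonal matrices of size at most $\nu$. The Neumann series of each inverse has nonnegative terms. It is dominated entrywise by the series for the doubly infinite matrix, whose sum has entries $\rho^{|i-j|/K}$. Thus $\Omega^{(w)}$ has entries in $[0,1]$, with at most $\nu$ nonzero entries in each row and column. It follows that
$$
\zeta:=\|(\Omega R)^{(w)}\|\le2\nu\varepsilon_0^{-1}\epsilon^2\rho^{-\beta}.\tag{2.2}
$$

Step 2. Direct multiplication gives $U^2=\Omega R(I-U)$. So the numbers $a_j=\|(U^{(w)})^j\|$ satisfy $a_{j+2}\le\zeta(a_j+a_{j+1})$. If $\zeta\le1/2$, induction gives
$$
\max(a_{2j},a_{2j+1})\le(2\zeta)^j\rho^{-\beta}.\tag{2.3}
$$

Step 3. Let $v$ be the indicator vector of the multiples of $K$, so that $\|v\|^2=\nu$. An interior row of $(1-\rho^2)\Sigma^{(w)}$ has nonzero entries $-1,\ 1+\rho^2,\ -\rho^2$, which sum to zero. Hence $\Sigma^{(w)}v$ is supported on the two endpoints, and $U^{(w)}v-v$ is supported within distance $b$ of them. The vector
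$$
(U^{(w)})^{2k}v-v=\sum_{j=0}^{2k-1}(U^{(w)})^j(U^{(w)}v-v)
$$
is therefore supported within distance $b+(2k-1)\beta K<2k\beta K$ of the endpoints. It vanishes at index $0$, where $v$ equals one. Consequently $a_{2k}\ge\nu^{-1/2}$.

With (2.3), this yields $2\zeta\ge\nu^{-1/2}\rho^{\beta/k}$. The same inequality is trivial when $\zeta>1/2$. Comparing it with (2.2) proves the lemma. □

**Lemma 2.6.** *Let $\Sigma\in\mathcal W(\varepsilon_0)$. The following hold with constants depending only on $\varepsilon_0$.*

*(a) For every symmetric $A$,*
$$
\ell(\Phi_{k,l}(A),\Sigma)\le C\{\|A-\Sigma\|^2+e_k(\Sigma)^2+e_l(\Omega)^2\}.
$$

*(b) If $k+\log p\le2n$, there is a symmetric estimator $\check\Sigma$ with*
$$
E\|\check\Sigma-\Sigma\|^2\le C\{(k+\log p)/n+e_k(\Sigma)^2\}.
$$

*(c) If $k+\log p\le2n$, there is a symmetric estimator $\check\Omega$ with $E\|\check\Omega-\Omega\|^2\le C(k+\log p)/n$ whenever $\Omega$ is $k$-banded.*

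*Proof.* (a) Each eigenvalue of $A$ is within $\|A-\Sigma\|$ of $[\varepsilon_0,1/\varepsilon_0]$. Hence $\|[A]-\Sigma\|\le2\|A-\Sigma\|$ and $\|[A]^{-1}-\Omega\|\le2\varepsilon_0^{-2}\|A-\Sigma\|$. The functions $e_k$ are 1-Lipschitz. So (1.2), which is proved in Section 2.1 without any lemma, gives
$$
\|\mathcal A_{k,l}([A])-\Sigma\|\le C\{\|A-\Sigma\|+e_k(\Sigma)+e_l(\Omega)\}=:\delta .
$$
In the first case of (1.4), the inverses differ by at most $2\varepsilon_0^{-2}\delta$. In the second case $\delta>\varepsilon_0/2$, while $\ell(I,\Sigma)\le2\varepsilon_0^{-2}$.

Parts (b) and (c) are standard; compare Cai et al. [2010] and Hu and Negahban [2017]. Use consecutive blocks $I_j$ of length $k$. Put $J_j=I_{j-1}\cup I_j\cup I_{j+1}$ and $\xi=\max_j\|(S_n-\Sigma)_{J_jJ_j}\|$. Since $nS_n$ is Wishart with $n-1$ degrees of freedom, (F3) and a union bound give $E\xi^2\le C(k+\log p)/n$.

(b) Let $\check\Sigma$ be the block tridiagonal part of $S_n$. Taking this part multiplies norms by at most three and fixes every $k$-banded matrix. Hence $\|\check\Sigma-\Sigma\|\le3\xi+4e_k(\Sigma)$.

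(c) The rows $I_j$ of $\Omega$ are supported in $J_j$. The identity $\Omega\Sigma=I$ then shows that $\Omega_{I_jJ_j}$ consists of the rows $I_j$ of $(\Sigma_{J_jJ_j})^{-1}$. Estimate it by the same rows of $[(S_n)_{J_jJ_j}]^{-1}$, and symmetrize the resulting block tridiagonal matrix. The error is at most $6\varepsilon_0^{-2}\xi$. □

### 2.1 The Proof of Theorem 1.1

*Proof.* The bandwidth of $\Gamma$ can be read from (1.1). For the inverse, let $N$ have blocks $N_{ih}=\Sigma_{ih}\Sigma_{hh}^{-1}$ for even $h$ and $i=h\pm1$, and zero blocks elsewhere. Let $D$ be block diagonal with
$$
D_{hh}=\Sigma_{hh}\quad(h\text{ even}),\qquad D_{ii}=\Sigma_{ii}-\sum_{h=i\pm1}\Sigma_{ih}\Sigma_{hh}^{-1}\Sigma_{hi}\quad(i\text{ odd}).
$$
Then $\Gamma=(I+N)D(I+N)^\top$ and $N^2=0$. If $\Gamma$ is invertible, it follows that
$$
\Gamma^{-1}=(I-N)^\top D^{-1}(I-N).
$$
Outside the three central block diagonals, this matrix links only consecutive even blocks. It is therefore $(k+2l-1)$-banded.

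Let $\Pi$ retain the blocks in the first two cases of (1.1) and erase the others. It retains parts of five block diagonals, so $\|\Pi A\|\le5\|A\|$. Every erased pair of blocks is separated by a complete odd block, so $\Pi$ fixes all $k$-banded matrices. Consequently $\|\Sigma-\Pi\Sigma\|\le6e_k(\Sigma)$.

Fix an even $h$ that is not the last index. Let $-$ and $+$ denote all coordinates to the left and to the right of $I_h$. The Schur complement of $\Sigma_{hh}$ in $\Sigma$ is
$$
H=\begin{pmatrix}\Omega_{--}&\Omega_{-+}\\ \Omega_{+-}&\Omega_{++}\end{pmatrix}^{-1},\qquad\text{so that}\qquad H_{-+}=-\Omega_{--}^{-1}\Omega_{-+}H_{++}.
$$
Every $l$-banded matrix vanishes in the position of $\Omega_{-+}$, and hence $\|H_{-+}\|\le\varepsilon_0^{-2}e_l(\Omega)$. The block $(h-1,h+1)$ of $\Pi\Sigma-\Gamma$ is a submatrix of $H_{-+}$. These blocks and their transposes make up $\Pi\Sigma-\Gamma$, and they lie on two block diagonals. This proves (1.2).

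Now take $k=l=K$, and let $\delta$ be the right side of (1.2). If $\delta<\varepsilon_0$, then $\Gamma$ is positive definite and $d_{3K-1}(\Sigma)\le\delta$. Otherwise $d_{3K-1}(\Sigma)\le\|I-\Sigma\|\le\varepsilon_0^{-1}\le\varepsilon_0^{-2}\delta$. Both cases give (1.3). □

### 2.2 The Proof of Theorem 1.2

*Proof.* Put $b=3K-2$ and $N=6K-6$. By Lemma 2.2 it suffices to work on the index set $\{0,\dots,(N+2)K\}$, and to append an identity for larger $p$. All constants may depend on $K$ and $\varepsilon_0$.

Step 1. For $0\le i\le N+2$ define
$$
\alpha_i=iK,\qquad \beta_i=iK+K-1-\lfloor i/3\rfloor,\qquad Q_i=\{\alpha_i,\beta_i\}.
$$
Then $|\alpha_i-\beta_i|\le K-1$, and each $Q_i$ lies strictly to the left of $Q_{i+1}$. Let $(f_i,g_i)=(\alpha_i,\beta_i)$ for even $i$, and $(f_i,g_i)=(\beta_i,\alpha_i)$ for odd $i$.

For odd $h$, the numbers $g_{i+h}-f_i$ and $f_{i+h}-g_i$ are $\alpha_{i+h}-\alpha_i$ and $\beta_{i+h}-\beta_i$ in some order. Hence
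$$
g_{i+1}-f_i\le K,\qquad f_{i+1}-g_i\le K,\tag{2.4}
$$
$$
g_{i+3}-f_i>b,\qquad f_{i+3}-g_i>b.\tag{2.5}
$$
At the two ends of the chain,
$$
g_2-f_0=f_{N+2}-g_N=3K-1>b.\tag{2.6}
$$

Step 2. Obtain $\Sigma_0$ from the identity by placing $(1-\varepsilon_0)/2$ at $(\alpha_i,\beta_i)$ and $(\beta_i,\alpha_i)$ whenever $\alpha_i\ne\beta_i$. Its spectrum lies in the open interval $(\varepsilon_0,1/\varepsilon_0)$. Both $\Sigma_0$ and $\Omega_0=\Sigma_0^{-1}$ are $K$-banded, preserve the vectors supported on each $Q_i$, and have a nonzero $(f_i,g_i)$ entry.

Write $\bar u=\Omega_0u$, and let $\mathbf e_j$ be the coordinate vectors. Define $u_i$ and $v_i$, supported on $Q_i$, by
$$
u_i=\mathbf e_{g_i},\ \ v_i=c_i\mathbf e_{f_i}\quad\text{if }g_i\le f_i;\qquad
\bar u_i=\mathbf e_{f_i},\ \ \bar v_i=c_i\mathbf e_{g_i}\quad\text{if }f_i<g_i .
$$
Choose $c_i$ so that $v_i^\top\Omega_0u_i=1$. In both cases,
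$$
\max\operatorname{supp}u_i\le g_i\le\min\operatorname{supp}\bar v_i,\qquad
\max\operatorname{supp}\bar u_i\le f_i\le\min\operatorname{supp}v_i.\tag{2.7}
$$
Set
$$
E=\sum_{i=0}^{N+1}\big(u_{i+1}v_i^\top+v_iu_{i+1}^\top\big),\qquad \Sigma_x=\Sigma_0+xE .
$$
By (2.4) and (2.7), both $E$ and $\Omega_0E\Omega_0$ are $K$-banded. Thus $\Sigma_x\in\mathcal U_B(\varepsilon_0,K)$ for small $x$. Since $\Sigma_x^{-1}=\Omega_0-x\Omega_0E\Omega_0+O(x^2)$, we also have $e_K(\Sigma_x^{-1})=O(x^2)$.

Step 3. Let $\Gamma=\Sigma_x+Y\in\mathcal D_b$ and $\epsilon=\|Y\|$. We may assume $\epsilon\le x$. As $K\le b$, the matrix $Y$ is $b$-banded. Define
$$
y_{ji}=\bar v_j^\top Y\bar u_i,\qquad t_{ji}=v_j^\top\Gamma^{-1}u_i .
$$
Relations (2.5)–(2.7) give
$$
y_{i+3,i}=t_{i+3,i}=0\quad(0\le i<N),\qquad y_{2,0}=0,\qquad t_{N+2,N}=0.\tag{2.8}
$$
Put $H=xE+Y$. For $j\ge i+2$, the Neumann series of $(\Sigma_0+H)^{-1}$ yields
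$$
t_{ji}=-y_{ji}+\bar v_j^\top H\Omega_0H\bar u_i-\bar v_j^\top H\Omega_0H\Omega_0H\bar u_i+O(x^4).\tag{2.9}
$$
With vectors of index outside $[0,N+2]$ read as zero, there are constants $\kappa_i,\kappa_j'$ such that
$$
E\bar u_i=u_{i+1}+\kappa_iv_{i-1},\qquad E\bar v_j=v_{j-1}+\kappa_j'u_{j+1}.
$$
For $j=i+2$, formula (2.9) therefore becomes
$$
t_{i+2,i}=-y_{i+2,i}+x^2+O(x\epsilon+x^3).\tag{2.10}
$$

For $j=i+3$ we have $\bar v_j^\top E\Omega_0E\bar u_i=0$ and $\bar v_j^\top E\Omega_0E\Omega_0E\bar u_i=1$. The mixed quadratic terms in (2.9) are
$$
x\,\bar v_{i+3}^\top Y(\bar u_{i+1}+\kappa_i\bar v_{i-1})+x\,(\bar v_{i+2}+\kappa'_{i+3}\bar u_{i+4})^\top Y\bar u_i .
$$
The terms containing $\kappa_i$ and $\kappa'_{i+3}$ involve only entries of $Y$ at distance more than $g_{i+3}-f_i>b$ from the diagonal, so they vanish. Using (2.8), we get
$$
0=x(y_{i+2,i}+y_{i+3,i+1})-x^3+O(\epsilon^2+x^2\epsilon+x^4),\qquad 0\le i<N.\tag{2.11}
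$$

Step 4. Write $z_i=y_{i+2,i}$ and $\theta=\epsilon^2/x+x^3$, and note that $x\epsilon\le\theta$. Equations (2.8), (2.10) and (2.11) say that
$$
z_0=0,\qquad z_i+z_{i+1}=x^2+O(\theta)\quad(0\le i<N),\qquad z_N=x^2+O(\theta).
$$
Since $N$ is even, the first two relations give $z_N=O(\theta)$. Hence $x^2\le C(\epsilon^2/x+x^3)$, and $\epsilon\ge cx^{3/2}$ for small $x$. □

### 2.3 The Proof of Theorem 1.3

*Proof.* Choose $1<w<1/r$ and an integer $m\ge2$ with $w^{-(m-1)/(2m+1)}<q$. Summing entries along rows and columns shows that $\Sigma$, $\Omega$, $\Sigma^{(w)}$ and $\Omega^{(w)}$ all have norm at most $M_1=2M/(1-rw)$.

Put $s=\lfloor b/(2m+1)\rfloor$. If $s=0$, the identity matrix gives the claim. Otherwise we may assume that $s$ divides $p$, by appending an identity and using Lemma 2.2.

Let $\Sigma=LL^\top$ with $L$ lower triangular. Then
$$
L=\Sigma(L^{-1})^\top,\qquad L^{-1}=L^\top\Omega .
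$$
By Lemma 2.1, weighting by $w$ does not increase the norm of an upper triangular matrix. So $L^{(w)}$ and its inverse have norm at most $M_1^{3/2}$.

Let $H$ consist of the diagonal $s\times s$ cells of $L^{(w)}$. Then $H^{-1}$ consists of the diagonal cells of $(L^{(w)})^{-1}$, so $\|H\|,\|H^{-1}\|\le M_1^{3/2}$. Apply Lemma 2.4 to the unipotent matrix $L^{(w)}H^{-1}$. Call the result $\tilde L$, and define
$$
F=(\tilde LH)^{(1/w)},\qquad \Gamma=FF^\top .
$$
Both $F$ and $F^{-1}$ are lower triangular and $\{(2m+1)s-1\}$-banded. Hence $\Gamma$ and $\Gamma^{-1}=(F^{-1})^\top F^{-1}$ are $b$-banded, and $\Gamma\in\mathcal D_b$.

The matrix $\tilde LH-L^{(w)}$ has bounded norm, and its entries vanish for $i-j\le(m-1)s$. Lemma 2.1, with weight $1/w$, gives
$$
\|F-L\|\le Cw^{-(m-1)s}.
$$
Finally, $\|\Gamma-\Sigma\|\le\|F-L\|(2\|L\|+\|F-L\|)$ and $w^{-(m-1)s}\le w^{m-1}q^b$. □

### 2.4 The Proof of Theorem 1.4

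*Proof.* Step 1. Let $1<w<1/r$. The symbol $z\mapsto f(wz)$ has no zeros or poles on the unit circle, and its winding number is zero. Its Toeplitz matrix is $T_p(f)^{(w)}$, which is invertible for every $p$. By (F2) the inverses are uniformly bounded.

By symmetry, the entries of $T_p(f)$ and $T_p(f)^{-1}$ are thus $O(w^{-|i-j|})$, uniformly in $p$. Apply Theorem 1.3 and let $w\uparrow1/r$. This shows that the upper limit is at most $\sqrt r$.

Step 2. Now take $w$ slightly larger than $1/r$, so that $f$ has no zero or pole in $1/r<|z|\le w$. Since $f(z)=f(1/z)$, the hypothesis and the argument principle show that $z\mapsto f(wz)$ has nonzero winding number.

Let $f_0=\min_{|z|=1}f(z)$, and suppose that $\sup_pd_b(T_p(f))<\epsilon\le f_0/2$. We will prove that $\epsilon\ge cw^{-b/2}$, with $c>0$ independent of $b$. Letting $w\downarrow1/r$ then completes the proof.

Choose $\Gamma_N\in\mathcal D_b$, indexed by $\{-N,\dots,N\}$, within $\epsilon$ of $T_{2N+1}(f)$. Along a subsequence, all entries of $\Gamma_N$ and $\Gamma_N^{-1}$ converge. Entries of products of banded matrices are finite sums, so the limits are mutually inverse $b$-banded operators $\Gamma$ and $\Gamma^{-1}$ on $\ell^2(\mathbb Z)$. With $V$ the forward shift and $\Sigma=f(V)$,
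$$
\|\Gamma-\Sigma\|\le\epsilon,\qquad \Gamma\succeq(f_0/2)I .
$$

Step 3. Put $W=f(wV)^{-1}\Gamma^{(w)}$. We use the index on a half-line, which is a familiar invariant of banded operators; see, for example, Gross et al. [2012]. A norm limit of banded operators commutes, up to a compact operator, with the projection onto $\ell^2(\mathbb N)$. If it is invertible, its compression to $\ell^2(\mathbb N)$ is therefore Fredholm. The index is constant along continuous paths of such invertible operators.

Follow $f(wV)^{-1}\Gamma^{(t)}$ as $t$ decreases from $w$ to $1$. Then follow $f(wV)^{-1}\{(1-t)\Gamma+tI\}$ for $0\le t\le1$. The first path consists of invertible operators because $\Gamma^{-1}$ is banded, and the second because $\Gamma$ is positive definite. So $W$ has the same index as $f(wV)^{-1}$, and this index is nonzero by (F1).

The segment from $W$ to $I$ must therefore contain a noninvertible operator. That is, the spectrum of $W$ contains a negative number $\lambda$. Since $\lambda+\lambda^{-1}-2\le-4$, the spectral mapping theorem gives
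$$
\|W+W^{-1}-2I\|\ge4.\tag{2.12}
$$

Step 4. Write $f=u/v$, where $u$ and $v$ are coprime polynomials of degree at most $m$. Define
$$
\begin{aligned}
R&=v(V)(\Gamma-\Sigma)\Gamma^{-1}(\Gamma-\Sigma)v(V)\\
&=v(V)\Gamma v(V)-2u(V)v(V)+u(V)\Gamma^{-1}u(V).
\end{aligned}
$$
Then $\|R\|\le C\epsilon^2$, and $R$ is $(b+2m)$-banded. The operators $u(wV)$ and $v(wV)$ are invertible, and
$$
W+W^{-1}-2I=u(wV)^{-1}R^{(w)}v(wV)^{-1}.
$$
Lemma 2.1 and (2.12) give $4\le C'w^{b+2m}\epsilon^2$, where $C'$ depends only on $f$ and $w$. This is the bound claimed in Step 2. □

### 2.5 The Proof of Theorem 1.5

*Proof.* (i) If $b<3K$, the estimator $I$ suffices. Otherwise let $m=\lfloor(b/K-1)/2\rfloor\ge1$. By Theorem 1.1, the map $\Phi_{K,mK}$ takes values in $\mathcal D_{(2m+1)K}\subset\mathcal D_b$.

For $\Sigma\in\mathcal U_B(\varepsilon_0,K)$, take $\hat\Sigma=\Phi_{K,mK}(\check\Sigma)$, with $\check\Sigma$ from Lemma 2.6(b) for $k=K$. We have $e_K(\Sigma)=0$, and Lemma 2.3 gives
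$$
e_{mK}(\Omega)^2\le4\varepsilon_0^{-2}\rho^{2m+2}\le4\varepsilon_0^{-2}\rho^{b/K-1}.
$$
The bound now follows from Lemma 2.6(a).

For $\Sigma\in\mathcal U_B^{-1}(\varepsilon_0,K)$, take $\hat\Sigma=\Phi_{K,mK}(\check\Omega)^{-1}$, with $\check\Omega$ from Lemma 2.6(c). The set $\mathcal D_b$ is closed under inversion, and $\ell(\hat\Sigma,\Sigma)=\ell(\hat\Sigma^{-1},\Omega)$. So the same argument applies.

(ii) Let $\Sigma^\circ$ be the matrix of Lemma 2.5. Take the true covariance to be $\Sigma^\circ$ in the first class and $(\Sigma^\circ)^{-1}$ in the second. Every estimator with values in $\mathcal D_b$ then has loss at least $d_b(\Sigma^\circ)^2$, for every sample.

Fix $k$. The condition $p\ge4k\beta K+1$ eventually holds, and $\beta\sim b/K\to\infty$. Lemma 2.5 gives
$$
\mathcal R(b,\mathcal U)\ge\rho^{(1+1/k+o(1))b/K}.
$$
Since $k$ is arbitrary, (ii) follows.

For the last assertion, note that $\rho^{b^*/K}=\psi$, so (i) covers $b\ge b^*$. At $b=\lfloor(1-\eta)b^*\rfloor$, part (ii) gives $\mathcal R(b,\mathcal U)\ge\psi^{1-\eta+o(1)}$. Smaller values of $b$ can only increase the risk. □

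### 2.6 The Proof of Theorem 1.6

*Proof.* Row sums give $e_j(\Sigma)\le Mj^{-\alpha}$ on $\mathcal F_\alpha$. We claim that also $e_j(\Omega)\le Cj^{-\alpha}$, uniformly on the class. Inverse-closedness results of this kind are known [Gröchenig and Klotz, 2010]. We include a proof to obtain the uniformity.

Approximate $\Sigma$ closely by a symmetric banded matrix in $\mathcal W(\varepsilon_0/2)$, and apply Lemma 2.3 to that matrix. This shows that $e_j(\Omega)\to0$ uniformly on $\mathcal F_\alpha$. So there is $j_0=j_0(\alpha,M,\varepsilon_0)$ with $e_j(\Omega)\le\varepsilon_03^{-\alpha}/2$ for $j\ge j_0$.

Let $A$ and $G$ be best $j$-banded approximations to $\Sigma$ and $\Omega$. Then $\|G\|\le2/\varepsilon_0$. The Newton iterate $2G-GAG$ is $3j$-banded, and
$$
\Omega-(2G-GAG)=(\Omega-G)\Sigma(\Omega-G)+G(A-\Sigma)G .
$$
For $j\ge j_0$ this gives
$$
(3j)^\alpha e_{3j}(\Omega)\le\tfrac12\,j^\alpha e_j(\Omega)+4\cdot3^\alpha M\varepsilon_0^{-2}.
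$$
Thus $j^\alpha e_j(\Omega)$ is uniformly bounded along $j=3^ij_0$. The claim follows because $e_j(\Omega)$ decreases in $j$.

Take $\hat\Sigma=\Phi_{k,k}(\check\Sigma)\in\mathcal D_{3k-1}$. Parts (a) and (b) of Lemma 2.6 give
$$
E\,\ell(\hat\Sigma,\Sigma)\le C\Big(\frac{k+\log p}{n}+k^{-2\alpha}\Big),
$$
and the choice of $k$ yields the theorem. □

## References

P. J. Bickel and E. Levina. Regularized estimation of large covariance matrices. *The Annals of Statistics*, 36(1):199–227, 2008.

P. J. Bickel and M. Lindner. Approximating the inverse of banded matrices by banded matrices with applications to probability and statistics. *arXiv preprint arXiv:1002.4545*, 2010.

T. Boege, T. Kahle, A. Kretschmer, and F. Röttger. The geometry of Gaussian double Markovian distributions. *arXiv preprint arXiv:2107.00134*, 2022.

A. Böttcher and B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.

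T. T. Cai, C. H. Zhang, and H. H. Zhou. Optimal rates of convergence for covariance matrix estimation. *The Annals of Statistics*, 38(4):2118–2144, 2010.

J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

A. P. Dempster. Covariance selection. *Biometrics*, 28:157–175, 1972.

K. Gröchenig and A. Klotz. Noncommutative approximation: inverse-closed subalgebras and off-diagonal decay of matrices. *Constructive Approximation*, 32:429–466, 2010.

D. Gross, V. Nesme, H. Vogts, and R. F. Werner. Index theory of one dimensional quantum walks and cellular automata. *Communications in Mathematical Physics*, 310:419–454, 2012.

A. J. Hu and S. N. Negahban. Minimax estimation of bandable precision matrices. *arXiv preprint arXiv:1710.07006*, 2017.

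T. J. Osborne. Efficient approximation of the dynamics of one-dimensional quantum spin systems. *Physical Review Letters*, 97:157202, 2006.

D. Ranard, M. Walter, and F. Witteveen. Approximate QCAs in one dimension using approximate algebras. *arXiv preprint arXiv:2603.08702*, 2026.

G. Strang. Groups of banded matrices with banded inverses. *Proceedings of the American Mathematical Society*, 139:4255–4264, 2011.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. *arXiv preprint arXiv:1011.3027*, 2010.

X. Zhu, J. Guo, X. Guo, L. Zhu, and J. Zheng. Bandwidth selection for large covariance and precision matrices. *Statistica Sinica*, Supplementary Material.
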